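\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\title[A necessary maximum principle, infinite horizon]{A necessary maximum principle for nondegenerate fractional diffusions with infinite horizon and no dominating discount}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We study drift control of a fractional diffusion on an infinite horizon, with full, delayed or exogenous information. The noise is nondegenerate, and either additive with $H\in(0,1)$ or state dependent and pathwise with $H>\frac12$. Under regularity conditions and a moment condition of order $r>1$ on the total reward, every optimal control satisfies the maximum principle in normal form. No dissipativity or large discount is needed. For a bounded reward with bounded gradient, the adjoint process tends to zero at every positive discount rate. For additive noise, affine drift and concave reward, the maximum and transversality conditions together characterize optimality. Examples show that the hypotheses on the noise, the moment and the information cannot be dropped.
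\end{abstract}

\maketitle

\section{Introduction}

The problem studied here is to maximize
\[
J(u)=E\left[\int_0^\infty f(t,X(t),u(t))\,dt\right],
\]
where the state follows
\begin{equation}\label{eq:state}
dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t))\,dB^H(t),\qquad X(0)=x_0\in\R^n .
\end{equation}
Here $B^H$ is a fractional Brownian motion and $u$ is adapted to a subfiltration $\Ec_t$. Haadem \cite{Haadem} gave a sufficient maximum principle for problems of this kind. It takes as given an adjoint process $p$, a concave Hamiltonian, a conditional maximum condition and a transversality condition against every competing control. It leaves open whether an optimal control has such an adjoint process at all, and how to choose among the many solutions of the adjoint equation. We answer both questions when the noise is nondegenerate.

Without noise the first answer is negative. Halkin \cite{Halkin} showed that the adjoint function need not tend to zero, and that the maximum principle may hold only in abnormal form, with multiplier zero in front of $f$. Normality is recovered when the decay of the reward dominates the growth of the linearized flow; see \cite{AK} and \cite{AV}.

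For Brownian noise, infinite horizon principles are found in \cite{HOP} and \cite{OV}. The necessary condition in \cite{OV} concerns dissipative systems with a sufficiently large discount rate. Markovian problems with full information can also be approached through the elliptic Bellman equation, as in \cite{FT}, but that equation is not available here. For fractional noise the finite horizon theory is developed in \cite{BHOS}, \cite{HHS}, \cite{Sun}, \cite{ZH} and \cite{HHL}. The closest necessary condition on an infinite horizon that we know of is due to Han and Li \cite{HL}. It is in discrete time and uses a superexponential discount $e^{-\lambda n^\gamma}$, $\gamma>1$.

We show that nondegenerate noise makes any comparison between the discount and the flow unnecessary. We treat additive noise, elliptic or satisfying the Kalman rank condition for a linear drift, for all $H\in(0,1)$. We also treat smooth, bounded, elliptic state dependent noise with bounded drift, for $H>\frac12$. Let $\hat u$ be optimal, with total reward $R$, and suppose that $\int_0^\infty|f|\,dt$ has a moment of some order $r>1$. For additive noise this is required only at $\hat u$; for state dependent noise it is required uniformly over controls. Then exactly one adjoint process satisfies
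\begin{equation}\label{eq:balance}
E\big[R\,N_{a,c}\,\big|\,\F_a\big]=\int_a^c E\big[\sigma(s,\hat X(s))^\top p(s)\,\big|\,\F_a\big]\,ds,\qquad 0\le a<c,
\end{equation}
where the $N_{a,c}$ are Gaussian vectors determined by the noise alone. This process satisfies the maximum condition in normal form, for an arbitrary Borel control set. Moreover $p(t)$ is bounded in terms of the reward after time $t$ and its gradient on $[t,t+2]$ (Theorem \ref{thm:main}). For additive noise, affine drift and concave reward it also satisfies the transversality condition against every competitor. The sufficient conditions then become a characterization of optimality (Theorem \ref{thm:iff}). The transversality condition of \cite{Haadem} has to be corrected for this purpose; see Remark \ref{rem:order}.

Our model is narrower than that of \cite{Haadem} in the following respects. The coefficient $\sigma$ does not contain the control, and when it contains the state the integral is pathwise. The coefficients depend on $\omega$ only through a source of randomness independent of $B^H$. The information has the form \eqref{eq:info} below. Examples \ref{ex:rank}--\ref{ex:info} show that the necessary principle is false for degenerate noise, for $r=1$, and for arbitrary subfiltrations.

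The proof absorbs the effect of a spike variation into a shift of the noise, so that the perturbed and optimal trajectories meet in finite time. Differentiating a Girsanov shift is Bismut's method \cite{Bismut}, \cite{EL}. Coupling by change of measure comes from \cite{ATW}; for fractional noise see \cite{Hairer} and \cite{Fan}. The additional difficulty here is that the optimal control is only a measurable functional of the noise, and it must remain an admissible control after the shift. We therefore use piecewise constant shifts, which have a causal inverse. For background we refer to \cite[Chapter 5]{Nualart} on fractional Brownian motion and to \cite{FV} on Young integration.

\section{Preliminaries}

Fix $H\in(0,1)$ and $\alpha\in(0,H)$, with $\alpha>\frac12$ if $H>\frac12$. Let $\Omega^H$ be the set of locally $\alpha$-H\"older paths $\omega:[0,\infty)\to\R^m$ starting at $0$. It carries the coordinate process $B=B^H$, its filtration $\F^H_t$, and the law of fractional Brownian motion. Any other randomness is carried by a filtered probability space $(\Omega',\F',\F'_t,\PP')$, which may be trivial. We work on $\Omega=\Omega^H\times\Omega'$ with the product measure $\PP$ and $\F_t=\F^H_t\otimes\F'_t$. These $\sigma$-algebras are not completed. We write $\|\cdot\|_q$ for the norm of $L^q(\PP)$.

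The information of the controller is
\begin{equation}\label{eq:info}
\Ec_t=\F_{\theta(t)}\vee\mathcal{G}_t ,
\end{equation}
where $\theta$ is deterministic and nondecreasing with $0\le\theta(t)\le t$, and $\mathcal G_t\subset\F'_t$ is any filtration. This includes full information, delayed information, updates at discrete times, and no observation of $B$ at all.

Let $U\subset\R^d$ be a Borel set. The coefficients $b(t,x,u,\omega')\in\R^n$ and $f(t,x,u,\omega')\in\R$ are $\F'_t$-progressive and differentiable in $x$, and $b,f,b_x,f_x$ are continuous in $(x,u)$. We assume throughout that
\begin{gather*}
|b_x|\le L,\qquad |b(t,x,u)-b(t,x,v)|\le L(1+|u|+|v|),\\
|b|+|f|+|f_x|\le K_T(1+|x|+|u|)^L\quad\text{for }t\le T,
\end{gather*}
where $L$ is a constant and each $K_T$ is a random variable with moments of all orders. Nothing is assumed about the growth of $K_T$ in $T$.

\begin{definition}[Nondegenerate noise]
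The coefficient $\sigma$ is deterministic. We call the noise nondegenerate in each of the following cases, where $c_0>0$.
\begin{enumerate}
\item[(C1)] $\sigma=\sigma(t)$ is bounded and Lipschitz, and $\sigma\sigma^\top\ge c_0\Id$.
\item[(C2)] $\sigma$ is constant, $b=Ax+\beta(t,u,\omega')$ with a constant matrix $A$, and $[\sigma,A\sigma,\dots,A^{n-1}\sigma]$ has rank $n$.
\item[(C3)] $H>\frac12$, $b$ is bounded, $\sigma(t,x)$ is of class $C^2$ and bounded together with its first and second derivatives, and $\sigma\sigma^\top\ge c_0\Id$.
\end{enumerate}
\end{definition}

Unless stated otherwise, one of these cases is in force. Equation \eqref{eq:state} is solved path by path. In (C1) and (C2) the noise term is defined by integration by parts; it is a Wiener integral, and so agrees with the Wick--It\^o--Skorohod integral. In (C3) it is a Young integral, and there is a unique locally $\alpha$-H\"older solution for each driving path \cite{NR}.

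\begin{definition}[Admissible control]
A control is an $\Ec_t$-progressive process $u$ with values in $U$ such that $E\int_0^T|u|^\ell dt<\infty$ for all $T,\ell<\infty$. Its state $X^u$ then satisfies $E\sup_{t\le T}|X^u(t)|^\ell<\infty$. We call $u$ admissible, and write $u\in\mathcal A$, if the negative part of $f(t,X^u(t),u(t))$ is integrable on $[0,\infty)\times\Omega$. A control $\hat u\in\mathcal A$ is optimal if $J(u)\le J(\hat u)<\infty$ for all $u\in\mathcal A$.
\end{definition}

We fix a control $\hat u$ with state $\hat X$. A hat on a coefficient means evaluation along $(\hat X,\hat u)$. When the integrals exist we put $R_T=\int_T^\infty\hat f(t)\,dt$ and $R=R_0$. Our moment condition is the following.
\begin{enumerate}
\item[(I$_r$)] $\int_0^\infty|\hat f(t)|\,dt\in L^r(\PP)$. In case (C3) we require that $\int_0^\infty|f(t,X^u,u)|\,dt$ be bounded in $L^r(\PP)$ as $u$ ranges over all controls.
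\end{enumerate}

Finally we recall the Volterra representation \cite[Section 5.1]{Nualart}. There are a deterministic kernel $K_H$ and an $m$-dimensional Brownian motion $W$, with the same completed filtration as $B$, such that $B(t)=\int_0^tK_H(t,s)\,dW(s)$.

\section{Shifts of the fractional Brownian motion}

The control sees the noise after a shift has ended. We therefore need Girsanov's theorem on the whole half line, even for shifts that act during a bounded time.

\subsection{Shifts by simple functions}

\begin{lemma}\label{lem:simple}
For $0\le a<c$ there is $\kappa_{a,c}\in L^2(0,\infty)$, vanishing on $(0,a)$, such that $\|\kappa_{a,c}\|_{L^2}\le C(c-a)^{1-H}$ with $C=C(H)$, and
\[
\int_0^tK_H(t,s)\kappa_{a,c}(s)\,ds=\int_0^t\mathbf 1_{[a,c)}(s)\,ds\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
We may take $m=1$. On another space consider the Mandelbrot--Van Ness representation
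\[
\tilde B(t)=c_H\int_\R\big[(t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big]\,d\tilde W(s).
\]
The function $g(s)=(s-a)_+^{1/2-H}-(s-c)_+^{1/2-H}$ is locally square integrable and is $O(s^{-1/2-H})$ at infinity. By scaling, $\|g\|_{L^2}=C(c-a)^{1-H}$. The beta integral $\int_a^t(t-s)^{H-1/2}(s-a)^{1/2-H}ds$ is a positive constant times $t-a$. Hence a fixed multiple of $\int g\,d\tilde W$ has covariance $(t-a)_+-(t-c)_+$ with $\tilde B(t)$ for every $t\geq 0$.

Project this variable on the closed span of $\{\tilde B(t):t\ge0\}$, and transfer it by isometry to the closed span of $B$. We get a variable $\int_0^\infty\kappa_{a,c}\,dW$ with the stated norm bound and covariances. It is independent of $B$ on $[0,a]$, and hence of $W$ on $[0,a]$. So $\kappa_{a,c}$ vanishes there.
\end{proof}

We define
\[
N_{a,c}=\int_0^\infty\kappa_{a,c}(s)\,dW(s)\in\R^m .
\]
This centered Gaussian vector is independent of $\F_a$. For $H=\frac12$ it equals $B(c)-B(a)$.

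\subsection{Adapted shifts}

A \emph{step process} is a process $h=\sum_j\xi_j\mathbf 1_{[a_j,a_{j+1})}$, where each $\xi_j\in\R^m$ is $\F_{a_j}$-measurable and $0\le a_0<a_1<\cdots$ is a deterministic sequence, finite or infinite, with $\sum_j(a_{j+1}-a_j)^{1-H}<\infty$. Put
\[
\kappa^h=\sum_j\xi_j\kappa_{a_j,a_{j+1}},\qquad N(h)=\sum_j\xi_j\cdot N_{a_j,a_{j+1}} .
\]
By Lemma \ref{lem:simple} and H\"older's inequality, for every $\ell\geq1$,
\begin{equation}\label{eq:Nh}
\|N(h)\|_\ell+\big\|\,\|\kappa^h\|_{L^2}\big\|_\ell\le C_\ell\sum_j\|\xi_j\|_{2\ell}\,(a_{j+1}-a_j)^{1-H}.
\end{equation}
For bounded $h$ define
\[
Z^h=\exp\Big(-N(h)-\tfrac12\|\kappa^h\|_{L^2}^2\Big),\qquad
S_h(\omega,\omega')=\Big(\omega+\int_0^\cdot h(s,\omega,\omega')\,ds,\ \omega'\Big).
\]
Given a control $u$, we shall consider the shifted equation
\begin{equation}\label{eq:shifted}
dY=b(t,Y,u)\,dt+\sigma(t,Y)\,(dB+h\,dt),\qquad Y(0)=x_0 .
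\end{equation}

\begin{lemma}\label{lem:shift}
Let $h$ be a bounded step process.
\begin{enumerate}
\item[(a)] $Z^h$ has moments of all orders, bounded in terms of $\sup|h|$ and the partition. For measurable $F\ge0$ we have $E[F]=E[Z^h\,F\circ S_h]$.
\item[(b)] $S_h$ is a bijection of $\Omega$. If $u$ is a control, so is $\tilde u=u\circ S_h^{-1}$, and $X^{\tilde u}\circ S_h=Y$ a.s.
\item[(c)] Let $h^\eps$ be uniformly bounded step processes on a common partition. Suppose that $|h^\eps|\le\eps\Lambda$, where $\Lambda$ has moments of all orders, and that $h^\eps(s)/\eps\to h^0(s)$ in probability for each $s$. Then $(Z^{h^\eps}-1)/\eps\to-N(h^0)$ in every $L^\ell(\PP)$, $\ell<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The process $\kappa^h$ is adapted, $\|\kappa^h\|_{L^2}$ is bounded by a constant, and $N(h)=\int_0^\infty\kappa^h\cdot dW$. This gives the moment bounds. Apply Girsanov's theorem in the completion of the filtration $\F^H_t\otimes\F'$. Under $Z^h\cdot\PP$, the process $W^h=W+\int_0^\cdot\kappa^hds$ is a Brownian motion independent of $\omega'$, and $\omega'$ has law $\PP'$. By Lemma \ref{lem:simple},
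\[
B(t)+\int_0^th\,ds=\int_0^tK_H(t,s)\,dW^h(s).
\]
Thus $S_h$ maps $Z^h\cdot\PP$ to $\PP$.

(b) Given $(\tilde\omega,\omega')$, define $\omega_0=\tilde\omega$ and
\[
\omega_{j+1}=\omega_j-\xi_j(\omega_j,\omega')\int_0^\cdot\mathbf 1_{[a_j,a_{j+1})}\,ds .
\]
These paths converge uniformly to a path $\omega$ (the last one, if the partition is finite), and $\omega-\tilde\omega$ is Lipschitz. The variable $\xi_j$ depends only on $\omega'$ and the path up to time $a_j$, and $\omega=\omega_j$ on $[0,a_j]$. Hence $S_h(\omega,\omega')=(\tilde\omega,\omega')$. By induction any preimage agrees with $\omega_j$ on $[0,a_j]$. It therefore has the same values $\xi_j$, and equals $(\omega,\omega')$.

The recursion shows that $S_h^{-1}$ is measurable from $(\Omega,\F_t)$ to itself for each $t$. It also fixes $\omega'$. By \eqref{eq:info} it is measurable from $(\Omega,\Ec_t)$ to itself, so $\tilde u$ is $\Ec_t$-progressive. Its moments are finite by (a). Finally $X^{\tilde u}\circ S_h$ solves \eqref{eq:shifted}, whose pathwise solution is unique.

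(c) Let $y_\eps=\log Z^{h^\eps}$. By \eqref{eq:Nh} and dominated convergence, $y_\eps/\eps\to-N(h^0)$ in every $L^\ell$. Now use (a) and $|e^y-1-y|\le y^2(1+e^y)$.
\end{proof}

\subsection{Comparison of two trajectories}

Let $Y$ solve \eqref{eq:shifted} with $|h|\le1$, and put $D=Y-\hat X$. Write $\sigma^j$ for the columns of $\sigma$, and set
\[
\bar b_x(t)=\int_0^1b_x(t,\hat X+\lambda D,u)\,d\lambda,\qquad
\bar\sigma^j_x(t)=\int_0^1\sigma^j_x(t,\hat X+\lambda D)\,d\lambda .
\]
Let $\bar\Phi(t,s)$ be the flow of the linear equation
\[
d\bar\Phi=\bar b_x\bar\Phi\,dt+\sum_j\bar\sigma_x^j\bar\Phi\,dB^j,\qquad\bar\Phi(s,s)=\Id .
\]
For $u=\hat u$ and $h=0$ we denote it by $\Phi(t,s)$. This is the linearized flow along $\hat X$. Variation of constants gives the exact formula
\begin{equation}\label{eq:D}
D(t)=\bar\Phi(t,s)D(s)+\int_s^t\bar\Phi(t,y)\big[b(y,\hat X,u)-\hat b(y)+\sigma(y,Y)h(y)\big]dy .
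\end{equation}

\begin{lemma}\label{lem:flow}
For each compact interval $I$ there is a random variable $\tau=\tau_I\in(0,1]$, not depending on $u$ or $h$, such that for $s\le t$ in $I$
\begin{gather}
|\bar\Phi(t,s)-\Id|+|\sigma(t,Y(t))-\sigma(s,Y(s))|\le\Big(\frac{t-s}{\tau}\Big)^\alpha\quad\text{if }t-s\le\tau,\label{eq:local}\\
|\bar\Phi(t,s)|\le2^{1+(t-s)/\tau}.\label{eq:global}
\end{gather}
The law of $\tau$ depends only on the length of $I$, and $Ee^{\lambda/\tau}<\infty$ for all $\lambda$. In cases \textup{(C1)} and \textup{(C2)}, $\tau$ is a constant.

Suppose further that, at a given point of $\Omega$, a family $Y^\eps$ of such solutions tends to $\hat X$ uniformly on $I$, and that the measure of $\{s\in I:u^\eps(s)\ne\hat u(s)\}$ tends to $0$. Then $\bar\Phi^\eps(t,s)\to\Phi(t,s)$ uniformly for $s\le t$ in $I$.
\end{lemma}

\begin{proof}
Estimate \eqref{eq:global} follows from \eqref{eq:local} and the flow property. In cases (C1) and (C2) the remaining claims follow from Gronwall's lemma and dominated convergence.

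In case (C3) let $\mu=1+[B]_{\alpha,I}$, where $[\,\cdot\,]_\alpha$ is the H\"older seminorm. Put $\tau=(C_0\mu)^{-1/\alpha}$, with $C_0\ge1$ to be chosen. Young's inequality states that
\[
\Big|\int_s^tg\,dB\Big|\le C\mu(t-s)^\alpha\big(\|g\|_\infty+(t-s)^\alpha[g]_\alpha\big).
\]
On a subinterval of length at most $\tau$ it gives $[Y]_\alpha\le C\mu(1+\tau^\alpha[Y]_\alpha)$. Since $\mu\tau^\alpha=1/C_0$, we get $[Y]_\alpha\le2C\mu$ for large $C_0$. The same holds for $\hat X$, so $[\bar\sigma_x^j]_\alpha\le C\mu$ there. For $\bar\Phi=\bar\Phi(\cdot,s)$ on such a subinterval starting at $s$, we have $\|\bar\Phi\|_\infty\le1+\tau^\alpha[\bar\Phi]_\alpha$. Hence
\[
[\bar\Phi]_\alpha\le C\mu\big(\|\bar\Phi\|_\infty+\tau^\alpha[\bar\Phi]_\alpha+\tau^\alpha\mu\|\bar\Phi\|_\infty\big)\le C'\mu\big(1+\tau^\alpha[\bar\Phi]_\alpha\big).
\]
So for large $C_0$ the left side of \eqref{eq:local} is at most $C''\mu(t-s)^\alpha$, with $C''$ independent of $C_0$. Take $C_0\ge C''$. The claims about the law of $\tau$ follow from stationarity of the increments, Fernique's theorem and $1/\alpha<2$.

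For the last claim fix $\alpha'\in(\frac12,\alpha)$. The paths $\bar\sigma_x^{j,\eps}$ and $\int\bar b_x^\eps\,ds$ converge uniformly on $I$ and are bounded in $\alpha$-H\"older norm. So they converge in $\alpha'$-H\"older norm. The claim follows from the continuity of the Young integral, and of the solution of a linear Young equation with respect to its driver.
\end{proof}

\section{The adjoint equation on an infinite horizon}

The Hamiltonian is
\[
\Ham(t,x,u,p)=f(t,x,u)+b(t,x,u)\cdot p .
\]

\begin{definition}[Adjoint process]
An adjoint process for $\hat u$ is a family $p(t)\in L^q(\F_t;\R^n)$, $t\ge0$, for some $q>1$, such that
\begin{equation}\label{eq:adjoint}
p(t)=E\Big[\Phi(T,t)^\top p(T)+\int_t^T\Phi(s,t)^\top\hat f_x(s)\,ds\,\Big|\,\F_t\Big],\qquad0\le t\le T<\infty .
\end{equation}
\end{definition}

This is the mild form of the backward equation
\[
dp=-\nabla_x\Ham(t,\hat X,\hat u,p)\,dt-\sum_j(\hat\sigma^j_x)^\top p\,dB^j+dM,
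\]
where $M$ is a martingale. As in \cite{HHS}, the martingale takes the place of the term $q\,dB^H$ used in \cite{BHOS} and \cite{Haadem}. Equation \eqref{eq:adjoint} has no terminal condition, and \eqref{eq:balance} will play that role.

We need one observation about linear drifts. Suppose (C1) or (C2) holds and $b=A(t)x+\beta(t,u,\omega')$ with $A$ deterministic. Then for each $T$ there is a deterministic matrix step function $\Gamma=\sum_k\Gamma_k\mathbf 1_{[t_k,t_{k+1})}$, on a finite partition of $[T,T+1]$, such that
\begin{equation}\label{eq:Gamma}
\Phi(T+1,T)+\int_T^{T+1}\Phi(T+1,s)\sigma(s)\Gamma(s)\,ds=0 .
\end{equation}
Indeed, the vectors $\int_T^{T+1}\Phi(T+1,s)\sigma(s)g(s)\,ds$, with $g$ a step function, form a subspace of $\R^n$. A vector $z$ orthogonal to it satisfies $\sigma(s)^\top\Phi(T+1,s)^\top z=0$ for all $s$, so $z=0$. In case (C2) we take $\Gamma$ to be a translate of one fixed function.

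\subsection{Existence and uniqueness}

The next lemma reduces the problem to a finite horizon. It replaces everything after time $T$ by a terminal value $\pi_T$, whose size does not involve the flow beyond time $T+1$.

\begin{lemma}\label{lem:key}
Let $\hat u$ be optimal and let \textup{(I$_r$)} hold for some $r>1$. For each $T>0$ there is an $\F_T$-measurable vector $\pi_T$ such that, with
\begin{gather*}
P_T(s)=\Phi(T,s)^\top\pi_T+\int_s^T\Phi(y,s)^\top\hat f_x(y)\,dy,\\
\vartheta_T=\int_T^{T+1}|\hat f_x|\,ds+\int_T^\infty|\hat f|\,ds,
\end{gather*}
the following hold.
\begin{enumerate}
\item[(a)] $E[RN_{a,c}\,|\,\F_a]=E\big[\int_a^c\hat\sigma(s)^\top P_T(s)\,ds\,\big|\,\F_a\big]$ for $0\le a<c\le T$.
\item[(b)] For every control $v$ and a.e.\ $t<T$,
\[
E\big[\Ham(t,\hat X(t),v(t),P_T(t))-\Ham(t,\hat X(t),\hat u(t),P_T(t))\,\big|\,\Ec_t\big]\le0 .
\]
\item[(c)] $\|\pi_T\|_q\le C_q\|\vartheta_T\|_r$ for $1\le q<r$. In cases \textup{(C1)} and \textup{(C2)}, also $|\pi_T|\le CE[\vartheta_T^r|\F_T]^{1/r}$. The constants do not depend on $T$.
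\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: a perturbation on $[0,T]$.}
Fix a control $v$ and an integer $\nu$. Let $\chi(s)$ be the indicator of $\{|v(s)|+|\hat u(s)|\le\nu\}$, and put
\[
\Delta b(s)=\chi(s)\big(b(s,\hat X,v)-\hat b(s)\big),\qquad\Delta f(s)=\chi(s)\big(f(s,\hat X,v)-\hat f(s)\big).
\]
Then $\Delta b$ is bounded, and $s\mapsto(\Delta b(s),\Delta f(s))$ is Bochner integrable on $[0,T]$ with values in $L^2(\PP)$. Let $t<T$ be a Lebesgue point of this map. Fix $V\in\Ec_t$, numbers $0\le a<c\le T$, and a bounded $\F_a$-measurable $\xi\in\R^m$.

For small $\eps>0$, let $u^\eps(s)=v(s)$ on $V\cap\{\chi(s)=1\}$ when $s\in[t,t+\eps)$, and $u^\eps(s)=\hat u(s)$ otherwise. On $[0,T)$ let $h^\eps=\eps\xi\mathbf 1_{[a,c)}$. Let $Y^\eps$ solve \eqref{eq:shifted} with $(u^\eps,h^\eps)$, and put $D^\eps=Y^\eps-\hat X$.

Let $\tau=\tau_{[0,T+1]}$. We write $\Lambda$ for variables of the form $Ce^{C/\tau}$ with $C$ independent of $\eps$. They have moments of all orders. By \eqref{eq:D} and \eqref{eq:global}, $|D^\eps|\le\eps\Lambda$ on $[0,T]$.

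\smallskip
\textit{Step 2: returning to the optimal trajectory.}
We extend $h^\eps$ recursively to $[T,T+1)$, and set it equal to zero afterwards. In cases (C1) and (C3) let
\[
t_k=T+1-2^{-k},\qquad \delta_k=t_{k+1}-t_k=2^{-k-1},\qquad \sigma^+=\sigma^\top(\sigma\sigma^\top)^{-1}.
\]
On $[t_k,t_{k+1})$, $k\ge0$, we propose the value
\[
h^\eps=-\delta_k^{-1}\sigma^+(t_k,Y^\eps(t_k))\,D^\eps(t_k).
\]
In case (C2) we use the finite partition of \eqref{eq:Gamma} and propose $\Gamma_kD^\eps(T)$. In all cases, as soon as a proposed value exceeds $\sqrt\eps$ in norm, we reject it and put $h^\eps=0$ from then on. Thus $h^\eps$ is a step process with $|h^\eps|\le\sqrt\eps\le1$, and Lemma \ref{lem:flow} applies.

Consider (C1) and (C3). Before a rejection, \eqref{eq:D} gives $D^\eps(t_{k+1})=M_k^\eps D^\eps(t_k)$, where
\[
M_k^\eps=\bar\Phi^\eps(t_{k+1},t_k)-\frac1{\delta_k}\int_{t_k}^{t_{k+1}}\bar\Phi^\eps(t_{k+1},s)\,\sigma(s,Y^\eps(s))\,\sigma^+(t_k,Y^\eps(t_k))\,ds .
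\]
We have $|M_k^\eps|\le C(\delta_k/\tau)^\alpha2^{\delta_k/\tau}$. For $\delta_k\le\tau$ this follows from \eqref{eq:local} and $\sigma\sigma^+=\Id$, and for $\delta_k>\tau$ from \eqref{eq:global}. Since $\tau^{-\alpha k}\le\tau^{-k}\le k!\,e^{1/\tau}$,
\begin{equation}\label{eq:product}
|M^\eps_{k-1}\cdots M^\eps_0|\le(2e)^{1/\tau}\,C^k\,k!\,2^{-\alpha k(k+1)/2}\le C'(2e)^{1/\tau}\delta_k .
\end{equation}
So every proposed value is at most $\eps\Lambda_1$ in norm, for a fixed $\Lambda_1$ of the above form. This is clear in case (C2) as well. By \eqref{eq:D},
\begin{equation}\label{eq:dom}
|h^\eps|+|D^\eps|\le\eps\Lambda\quad\text{on }[0,T+1].
\end{equation}

On $\Omega_\eps=\{\Lambda_1\le\eps^{-1/2}\}$ no rejection occurs. There $D^\eps(T+1)=0$, by \eqref{eq:product} and continuity, or by \eqref{eq:Gamma}. Pathwise uniqueness gives
\begin{equation}\label{eq:meet}
Y^\eps(s)=\hat X(s)\quad\text{for all }s\ge T+1,\text{ on }\Omega_\eps .
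\end{equation}
Moreover $\PP(\Omega_\eps^c)=O(\eps^\ell)$ for every $\ell$. In cases (C1) and (C2), $\Lambda_1$ is constant and $\Omega_\eps=\Omega$ for small $\eps$.

\smallskip
\textit{Step 3: the first order terms.}
By \eqref{eq:dom} and Lemma \ref{lem:flow}, $\bar\Phi^\eps\to\Phi$ uniformly, a.s. By \eqref{eq:D} and the choice of $t$, for each $s\le T$ the quotient $D^\eps(s)/\eps$ converges in probability to
\[
\eta(s)=\mathbf 1_{\{s>t\}}\Phi(s,t)\mathbf 1_V\Delta b(t)+\int_0^s\Phi(s,y)\hat\sigma(y)\xi\mathbf 1_{[a,c)}(y)\,dy .
\]
Let $M_k$ be defined as $M_k^\eps$, with $(\Phi,\hat X)$ in place of $(\bar\Phi^\eps,Y^\eps)$. Put
\[
G_k=-\delta_k^{-1}\hat\sigma^+(t_k)M_{k-1}\cdots M_0
\]
in cases (C1) and (C3), and $G_k=\Gamma_k$ in case (C2). Let $G=\sum_kG_k\mathbf 1_{[t_k,t_{k+1})}$ and
\[
\Psi(s)=\Phi(s,T)+\int_T^s\Phi(s,y)\hat\sigma(y)G(y)\,dy,\qquad\mathcal N=\sum_kG_k^\top N_{t_k,t_{k+1}} .
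\]
The objects $G$, $\Psi$ and $\mathcal N$ do not depend on the choices made in Step 1. For $s\in[T,T+1)$ we have, in probability,
\[
h^\eps(s)/\eps\to G(s)\eta(T),\qquad D^\eps(s)/\eps\to\Psi(s)\eta(T).
\]
Write $Z^\eps=Z^{h^\eps}$. By Lemma \ref{lem:shift}(c),
\begin{equation}\label{eq:Zlim}
(Z^\eps-1)/\eps\to-\xi\cdot N_{a,c}-\mathcal N\cdot\eta(T)\quad\text{in every }L^\ell(\PP).
\end{equation}

Next put
\begin{align*}
\varrho^\eps&=\int_0^{T+1}\big(f(s,Y^\eps,u^\eps)-\hat f(s)\big)ds\\
&=\mathbf 1_V\int_t^{t+\eps}\Delta f\,ds+\int_0^{T+1}\!\!\int_0^1f_x(s,\hat X+\lambda D^\eps,u^\eps)\cdot D^\eps\,d\lambda\,ds .
\end{align*}
By \eqref{eq:dom}, the polynomial bound on $f_x$ and dominated convergence,
\begin{equation}\label{eq:rholim}
\frac{\varrho^\eps}{\eps}\to\mathbf 1_V\Delta f(t)+\int_0^T\hat f_x\cdot\eta\,ds+\int_T^{T+1}\hat f_x\cdot\Psi\,\eta(T)\,ds\quad\text{in }L^2(\PP).
\end{equation}

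\smallskip
\textit{Step 4: optimality.}
By Lemma \ref{lem:shift}, $\tilde u^\eps=u^\eps\circ S_{h^\eps}^{-1}$ is a control, and
\[
E\int_0^\infty|f(s,X^{\tilde u^\eps},\tilde u^\eps)|\,ds=E\Big[Z^\eps\int_0^\infty|f(s,Y^\eps,u^\eps)|\,ds\Big].
\]
This is finite: by \eqref{eq:meet}, (I$_r$) and H\"older's inequality in cases (C1) and (C2), and directly by (I$_r$) in case (C3). So $\tilde u^\eps\in\mathcal A$, and $J(\tilde u^\eps)=E[Z^\eps R^\eps]$ with $R^\eps=\int_0^\infty f(s,Y^\eps,u^\eps)\,ds$.

By \eqref{eq:meet}, the variable $e^\eps=R^\eps-R-\varrho^\eps$ vanishes on $\Omega_\eps$. Hence it is zero for small $\eps$ in cases (C1) and (C2). In case (C3), $E[Z^\eps|R^\eps|^r]$ is bounded by (I$_r$). So $E[Z^\eps|e^\eps|^q]$ is bounded for $1<q<r$, and
\[
E[Z^\eps|e^\eps|]\le C\,E[Z^\eps\mathbf 1_{\Omega_\eps^c}]^{1-1/q}=o(\eps).
\]
In all cases, therefore,
\[
0\ge J(\tilde u^\eps)-J(\hat u)=E[(Z^\eps-1)R]+E[Z^\eps\varrho^\eps]+o(\eps).
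\]
Define
\[
\pi_T=E\Big[\int_T^{T+1}\Psi^\top\hat f_x\,ds-R\,\mathcal N\,\Big|\,\F_T\Big].
\]
Divide by $\eps$ and use \eqref{eq:Zlim}, \eqref{eq:rholim} and $R\in L^r$. Since $\eta(T)$ is $\F_T$-measurable,
\[
E\Big[\mathbf 1_V\Delta f(t)+\int_0^T\hat f_x\cdot\eta\,ds+\pi_T\cdot\eta(T)-R\,\xi\cdot N_{a,c}\Big]\le0 .
\]
Inserting $\eta$ and applying Fubini's theorem, we obtain
\[
E\Big[\mathbf 1_V\big(\Delta f(t)+P_T(t)\cdot\Delta b(t)\big)\Big]+E\Big[\xi\cdot\Big(\int_a^c\hat\sigma^\top P_T\,ds-RN_{a,c}\Big)\Big]\le0 .
\]
Taking $V=\emptyset$ and both signs of $\xi$ gives (a). Now take $\xi=0$. The set of Lebesgue points does not depend on $V$, and $\chi(t)$ is $\Ec_t$-measurable. Letting $\nu\to\infty$ through the integers gives (b).

\smallskip
\textit{Step 5: the size of $\pi_T$.}
Apply Lemma \ref{lem:flow} and the computation \eqref{eq:product} to $(\Phi,\hat X)$ on $[T,T+1]$. They give $|G|+|\Psi|\le Ce^{C/\tau'}$, where $\tau'=\tau_{[T,T+1]}$ and $C$ does not depend on $T$. By \eqref{eq:Nh}, all moments of $\sup|\Psi|$ and $\mathcal N$ are bounded uniformly in $T$. Each $G_k$ is $\F_{t_k}$-measurable, so $E[\mathcal N|\F_T]=0$. We may thus replace $R$ by $R_T$ in the definition of $\pi_T$, and H\"older's inequality gives the first bound in (c).

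In cases (C1) and (C2), $\Psi$ is bounded and $|\mathcal N|\le C\sum_k|N_{t_k,t_{k+1}}|$. This sum is independent of $\F_T$, with moments bounded uniformly in $T$. The conditional H\"older inequality gives the second bound.
\end{proof}

\begin{theorem}[Existence and uniqueness]\label{thm:adjoint}
Let the noise be nondegenerate and let $\Ec_t$ have the form \eqref{eq:info}. Let $\hat u$ be optimal, with \textup{(I$_r$)} for some $r>1$. Then exactly one adjoint process satisfies \eqref{eq:balance}. With
\[
\Theta(t)=\int_t^{t+2}|\hat f_x(s)|\,ds+\int_t^\infty|\hat f(s)|\,ds,
\]
it satisfies
\begin{equation}\label{eq:bound}
\|p(t)\|_q\le C_q\|\Theta(t)\|_r,\qquad1\le q<r .
\end{equation}
In cases \textup{(C1)} and \textup{(C2)} we also have $|p(t)|\le CE[\Theta(t)^r|\F_t]^{1/r}$. The constants do not depend on $t$.
\end{theorem}

\begin{proof}
\textit{Uniqueness.} We prove it on each interval $[0,T)$. Let $p$ and $p'$ satisfy \eqref{eq:adjoint} and \eqref{eq:balance} for times in $[0,T)$. Fix $a<T'<T$ and put $\zeta(s)=\Phi(T',s)^\top(p-p')(T')$. Then $(p-p')(s)=E[\zeta(s)|\F_s]$ for $s\le T'$, and \eqref{eq:balance} gives
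\[
\int_a^cE[\hat\sigma(s)^\top\zeta(s)\,|\,\F_a]\,ds=0,\qquad a<c\le T'.
\]
The integrand is continuous in $s$ with values in $L^1(\PP)$, so it vanishes for each $s\in[a,T']$. In cases (C1) and (C3) take $s=a$. Since $\hat\sigma(a)^\top$ is injective, $p(a)=p'(a)$. In case (C2) we get $\sigma^\top e^{-(s-a)A^\top}(p-p')(a)=0$ for all $s\in[a,T']$. The rank condition gives the same conclusion.

\textit{Existence.} For $t<T$ put
\begin{equation}\label{eq:pdef}
p(t)=E[P_T(t)\,|\,\F_t].
\end{equation}
On $[0,T)$ this satisfies \eqref{eq:adjoint} by the flow property, and \eqref{eq:balance} by Lemma \ref{lem:key}(a). By uniqueness it does not depend on $T>t$, so it defines $p$ on $[0,\infty)$. For the bounds take $T=t+1$, and use Lemma \ref{lem:key}(c), estimate \eqref{eq:global} on $[t,t+1]$, and H\"older's inequality.
\end{proof}

\begin{remark}
Letting $c\downarrow a$ in \eqref{eq:balance} gives
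\[
\hat\sigma(t)^\top p(t)=\lim_{\delta\downarrow0}\delta^{-1}E[R\,N_{t,t+\delta}\,|\,\F_t]\quad\text{in }L^1(\PP).
\]
In the elliptic cases this determines $p$ from the total reward, without any derivative of $b$, $f$ or $\hat u$. For $H=\frac12$ and trivial $\Omega'$, identity \eqref{eq:balance} says that $\sigma^\top p$ is the integrand in the martingale representation of $R$. In Markovian problems this corresponds to the familiar relation between that integrand and the gradient of the value function; see \cite{FT}.
\end{remark}

\subsection{Linear drift}

For a linear drift the adjoint process is given by a finite formula.

\begin{lemma}\label{lem:linear}
In Theorem \ref{thm:adjoint}, suppose that \textup{(C1)} or \textup{(C2)} holds and that $b=A(t)x+\beta(t,u,\omega')$ with $A$ deterministic. Let $\Gamma$ satisfy \eqref{eq:Gamma}, and let $\Psi'=A\Psi+\sigma\Gamma$, $\Psi(T)=\Id$. Then $\Psi(T+1)=0$ and
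\[
p(T)=E\Big[\int_T^{T+1}\Psi^\top\hat f_x\,ds-R_T\sum_k\Gamma_k^\top N_{t_k,t_{k+1}}\,\Big|\,\F_T\Big].
\]
\end{lemma}

\begin{proof}
The equality $\Psi(T+1)=0$ is \eqref{eq:Gamma}. Let $P'=-A^\top P-\hat f_x$ with $P(T+1)=p(T+1)$, so that $p(s)=E[P(s)|\F_s]$. Then $(\Psi^\top P)'=\Gamma^\top\sigma^\top P-\Psi^\top\hat f_x$, and hence
\[
P(T)=\int_T^{T+1}\Psi^\top\hat f_x\,ds-\sum_k\Gamma_k^\top\int_{t_k}^{t_{k+1}}\sigma^\top P\,ds .
\]
Condition on $\F_T$ and apply \eqref{eq:balance} on each $[t_k,t_{k+1}]$. We may replace $R$ by $R_T$, because the $N_{t_k,t_{k+1}}$ are centered and independent of $\F_T$.
\end{proof}

\section{An infinite horizon maximum principle}

We say that $(\hat u,p)$ satisfies the \emph{maximum condition} if for every control $v$, and in particular for every constant $v\in U$,
\begin{equation}\label{eq:max}
E\big[\Ham(t,\hat X(t),v(t),p(t))\,\big|\,\Ec_t\big]\le E\big[\Ham(t,\hat X(t),\hat u(t),p(t))\,\big|\,\Ec_t\big]
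\end{equation}
a.s., for a.e.\ $t\ge0$.

\begin{theorem}[Necessary maximum principle]\label{thm:main}
Let the noise be nondegenerate and let $\Ec_t$ have the form \eqref{eq:info}. Let $\hat u$ be optimal, with \textup{(I$_r$)} for some $r>1$, and let $p$ be the unique adjoint process satisfying \eqref{eq:balance}.
\begin{enumerate}
\item[(a)] The maximum condition \eqref{eq:max} and the bound \eqref{eq:bound} hold.
\item[(b)] If $\int_t^{t+1}|\hat f_x|\,ds\to0$ in $L^r(\PP)$ as $t\to\infty$, then $p(t)\to0$ in $L^q(\PP)$ for $1\le q<r$.
\item[(c)] Suppose that $|f|+|f_x|\le Ce^{-\rho t}$ for some $\rho>0$, however small. Then \textup{(I$_r$)} is automatic, and $\|p(t)\|_q\le C_qe^{-\rho t}$ for all $q<\infty$. In cases \textup{(C1)} and \textup{(C2)} this holds for $q=\infty$ as well.
\end{enumerate}
\end{theorem}

\begin{proof}
The Hamiltonian is affine in $p$, with $\F_t$-measurable coefficients, and $\Ec_t\subset\F_t$. By \eqref{eq:pdef} we may therefore replace $P_T(t)$ by $p(t)$ in Lemma \ref{lem:key}(b). Letting $T$ run through the integers gives \eqref{eq:max}. The bound was proved in Theorem \ref{thm:adjoint}.

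By dominated convergence $\int_t^\infty|\hat f|\,ds\to0$ in $L^r$, so (b) follows from \eqref{eq:bound}. In (c), condition (I$_r$) holds for every $r$, and $\Theta(t)\le Ce^{-\rho t}$. The bounds of Theorem \ref{thm:adjoint} give the claim.
\end{proof}

For comparison, take $dX=(X+u)\,dt+dB$ and $f=e^{-\rho t}g(x,u)$, with $g$ and $g_x$ bounded. The usual candidate for the adjoint process is $E[\int_t^\infty e^{s-t}e^{-\rho s}\hat g_x(s)\,ds\,|\,\F_t]$. The bound on $g_x$ makes this integral converge only when $\rho>1$. Part (c) covers every $\rho>0$.

We turn to the transversality condition against competitors:
\begin{equation}\label{eq:trans}
\limsup_{T\to\infty}E\big[p(T)\cdot(X^u(T)-\hat X(T))\big]\ge0\qquad\text{for all }u\in\mathcal A .
\end{equation}
Part (a) of the next theorem is the usual concavity argument, as in \cite{HOP} and \cite{Haadem}. The new part is the converse in (b).

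\begin{theorem}[Necessary and sufficient conditions]\label{thm:iff}
Let $U$ be convex, and let $\hat u\in\mathcal A$ with $J(\hat u)<\infty$.
\begin{enumerate}
\item[(a)] Let $\sigma=\sigma(t)$ be Lipschitz, possibly degenerate, and let $\Ec_t\subset\F_t$ be any subfiltration. Suppose that an adjoint process $p$ satisfies \eqref{eq:max} and \eqref{eq:trans}, and that $\Ham(t,x,u,p(t))$ is a.s.\ concave in $(x,u)$ for a.e.\ $t$. Then $\hat u$ is optimal.
\item[(b)] Assume \textup{(C1)} or \textup{(C2)}, the form \eqref{eq:info}, and \textup{(I$_r$)} for some $r>1$. Let $f$ be concave in $(x,u)$, and let
\[
b=A(t)x+\beta_1(t)u+\beta_0(t,\omega'),
\]
with $A$ and $\beta_1$ bounded and deterministic. Then $\hat u$ is optimal if and only if some adjoint process satisfies \eqref{eq:max} and \eqref{eq:trans}. In that case the process of Theorem \ref{thm:main} does so, and for all $u\in\mathcal A$ and $T>0$,
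\begin{equation}\label{eq:support}
E\big[p(T)\cdot(X^u(T)-\hat X(T))\big]\ge E\int_T^\infty\big(f(s,X^u,u)-\hat f(s)\big)ds .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $u\in\mathcal A$ and $T>0$, and write $X=X^u$ and $D=X-\hat X$.

(a) Let $P'=-\hat b_x^\top P-\hat f_x$ with $P(T)=p(T)$, so that $p(s)=E[P(s)|\F_s]$. Both $P$ and $D$ are absolutely continuous. Integrate $(P\cdot D)'$ and take expectations. Suppressing $s$ and $p(s)$ in $\Ham$, we get
\begin{multline*}
E\int_0^T\big(f(s,X,u)-\hat f\big)ds+E[p(T)\cdot D(T)]\\
=\int_0^TE\big[\Ham(X,u)-\Ham(\hat X,\hat u)-\nabla_x\Ham(\hat X,\hat u)\cdot D\big]ds .
\end{multline*}
Let $u_\lambda=\hat u+\lambda(u-\hat u)$, with $\lambda=1,\frac12,\frac13,\dots$. By concavity,
\begin{align*}
\Ham(X,u)-\Ham(\hat X,\hat u)&\le\frac{\Ham(\hat X+\lambda D,u_\lambda)-\Ham(\hat X,\hat u)}{\lambda}\\
&=\frac{\Ham(\hat X,u_\lambda)-\Ham(\hat X,\hat u)}{\lambda}+\int_0^1\nabla_x\Ham(\hat X+y\lambda D,u_\lambda)\cdot D\,dy .
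\end{align*}
For a.e.\ $s$, the first term has nonpositive mean by \eqref{eq:max}, and the second tends to $\nabla_x\Ham(\hat X,\hat u)\cdot D$ in $L^1$ as $\lambda\to0$. Hence
\[
E\int_0^T\big(f(s,X,u)-\hat f\big)ds\le-E[p(T)\cdot D(T)].
\]
As $T\to\infty$ the left side tends to $J(u)-J(\hat u)$. By \eqref{eq:trans} this limit is nonpositive.

(b) Sufficiency follows from (a). Let $\hat u$ be optimal and let $p$ be as in Theorem \ref{thm:main}. Since $J(u)\le J(\hat u)$, the function $f(s,X,u)$ is integrable on $[0,\infty)\times\Omega$. So the right side of \eqref{eq:support} tends to $0$, and it suffices to prove \eqref{eq:support}.

The vector $D(T)=\int_0^T\Phi(T,s)\beta_1(u-\hat u)\,ds$ is $\Ec_T$-measurable. Put $V=\{|D(T)|\le\nu\}$ and $\zeta=\mathbf 1_VD(T)$. For $0<\eps<1$ we construct two solutions of the state equation on $[T,\infty)$, starting from $\hat X(T)\pm\eps\zeta$, and average them. This adapts a standard argument for concave value functions; compare \cite{BS}.

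The first solution is
\[
(X^1,u^1)=(\hat X,\hat u)+\eps\mathbf 1_V(X-\hat X,\,u-\hat u).
\]
By concavity, $f(s,X^1,u^1)\ge\hat f+\eps\mathbf 1_V(f(s,X,u)-\hat f)$.

For the second take $\Gamma$ and $\Psi$ from Lemma \ref{lem:linear}, extended by zero after $T+1$, and let $h=-\eps\Gamma\zeta\mathbf 1_{[T,T+1)}$. On $[T,\infty)$ the process $\hat X-\eps\Psi\zeta$ solves the shifted equation with control $\hat u$. The map $S_h$ leaves $\F_T$-measurable variables unchanged. Hence
\[
(X^2,u^2)=(\hat X-\eps\Psi\zeta,\ \hat u)\circ S_h^{-1}
\]
solves the original equation on $[T,\infty)$, starting from $\hat X(T)-\eps\zeta$. By Lemmas \ref{lem:shift} and \ref{lem:linear}, $f(s,X^2,u^2)$ is integrable and
\begin{align*}
E\int_T^\infty f(s,X^2,u^2)\,ds&=E\Big[Z^h\Big(R_T+\int_T^{T+1}\big(f(s,\hat X-\eps\Psi\zeta,\hat u)-\hat f\big)ds\Big)\Big]\\
&=E[R_T]-\eps E[p(T)\cdot\zeta]+o(\eps).
\end{align*}

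Let $w=\hat u$ on $[0,T)$ and $w=\frac12(u^1+u^2)$ afterwards. This is a control, and its state on $[T,\infty)$ is $\frac12(X^1+X^2)$. By concavity its running reward is at least the mean of the two running rewards. Thus $w\in\mathcal A$, and
\[
0\ge2\big(J(w)-J(\hat u)\big)\ge\eps E\Big[\mathbf 1_V\int_T^\infty\big(f(s,X,u)-\hat f\big)ds\Big]-\eps E[p(T)\cdot\zeta]+o(\eps).
\]
Divide by $\eps$, let $\eps\to0$, and then let $\nu\to\infty$. This gives \eqref{eq:support}.
\end{proof}

\begin{remark}\label{rem:order}
The condition used in \cite{Haadem} is $E[\limsup_{t}p(t)\cdot(X(t)-\hat X(t))]\ge0$, with the limit inside the expectation. In that form the sufficient principle is false.

Take $H>\frac12$, $n=m=1$, $\sigma=1$, $U=[-1,1]$, trivial $\Ec_t$, and $b=-f=\mathbf 1_{[0,1]}(t)u$. Let $g(s)=(1+s)^{-\gamma}$ with $2H-1<\gamma<H$, and put
\[
p(t)=2\exp\Big(\int_0^tg\,dB-\tfrac12\operatorname{Var}\int_0^tg\,dB\Big),\qquad q=gp .
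\]
Then $dp=q\,dB$ in the Wick sense, which is the adjoint equation of \cite{Haadem}. The Hamiltonian there has an extra term, a multiple of $\int_0^\infty q(s)|s-t|^{2H-2}ds$. It is integrable because $\gamma>2H-1$, and it does not depend on $(x,u)$. The Hamiltonian is affine, and the trace term $I_4$ of \cite{Haadem} vanishes because $\sigma$ is constant. Since $Ep(t)=2$, the control $\hat u=1$ satisfies the maximum condition.

The variance above is at least $(1+t)^{-2\gamma}t^{2H}$. So $p(t)\to0$ in probability, and $\liminf_t p(t)=0$ a.s. For any control, $X-\hat X$ is nonpositive and constant in time after $t=1$. Thus $\limsup_tp(t)(X(t)-\hat X(t))=0$ a.s. All the hypotheses hold, yet $\hat u$ minimizes $J$.
\end{remark}

We finish with three examples, valid for every $H\in(0,1)$, with $x_0=0$. Each drops one hypothesis of Theorem \ref{thm:main}. Each has an optimal control for which \emph{no} adjoint process satisfies the maximum condition.

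\begin{example}[The rank condition is exact]\label{ex:rank}
Let $(A,\sigma)$ be any pair that violates the rank condition in (C2). Choose a unit vector $z$ with $z^\top e^{-tA}\sigma=0$ for all $t$. Let $U=[0,1]$ and
\[
b=Ax+e^{-|A|t}\,u\,e^{tA}z,\qquad f=-e^{-t}\arctan\big(e^t\,z\cdot e^{-tA}x\big).
\]
Then $z\cdot e^{-tA}X^u(t)=\int_0^te^{-|A|s}u(s)\,ds\ge0$. So $\hat u=0$ is optimal, and $\hat f=0$. For any adjoint process, \eqref{eq:adjoint} shows that $\psi(t)=E[p(t)]\cdot e^{tA}z$ satisfies $\psi'=1$. But \eqref{eq:max} with $v=1$ requires $\psi\le0$ a.e. This is Halkin's phenomenon, in a direction that the noise does not reach.
\end{example}

In the remaining two examples
\[
dX=(X+u_1)\,dt+dB,\qquad u_1\in[0,1],
\]
so that (C1) holds. Put $y(t)=\int_0^te^{-s}dB(s)$. This process has bounded variance and converges a.s.\ as $t\to\infty$. We have $e^{-t}X^u(t)=y(t)+\int_0^te^{-s}u_1\,ds$. For any adjoint process, $\psi(t)=e^tE[p(t)]$ satisfies $\psi'=-e^tE[\hat f_x(t)]$.

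\begin{example}[A first moment is not enough]\label{ex:moment}
Let $F$ be the tail function of the standard normal law. Put $s_t^2=1+\operatorname{Var}y(t)$ and
\[
f(t,x)=\frac{F(t+e^{-t}x)}{(1+t)^2F(t/s_t)} .
\]
Note that $EF(z+y(t))=F(z/s_t)$ for all $z$. Since $f$ is positive and decreasing in $x$, we have $0\le J(u)\le J(0)=1$ for every control. So $\hat u=0$ is optimal, and $E\int_0^\infty|f|\,dt<\infty$ for all controls, as assumed in \cite{Haadem}. The inequality $-F'(z)\ge zF(z)$ gives
\[
\psi'(t)=\frac{-F'(t/s_t)}{(1+t)^2s_tF(t/s_t)}\ge\frac{t}{(1+t)^2s_t^2}.
\]
Hence $\psi(t)\to\infty$, whereas \eqref{eq:max} requires $\psi\le0$ a.e. So the range $r>1$ in Theorem \ref{thm:main} is sharp.
\end{example}

\begin{example}[An arbitrary subfiltration]\label{ex:info}
Let $\Ec_t$ be generated by the events $\{y(j)>0\}$ for integers $1\le j\le t$. Let $u=(u_1,u_2)\in[0,1]\times\{0,1\}$ and
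\[
f=e^{-t/2}u_1-g(e^{-t}x,u_2),\qquad g(z,u_2)=(1-u_2)z_+^2+u_2z_-^2 .
\]
Thus $u_2$ is a guess of the sign of the state.

We first show that every admissible control has $u_1=0$ a.e. Suppose not. Then there are an integer $k$ and an atom $V$ of $\Ec_k$ on which $\int_0^ke^{-s}u_1\,ds$ equals a constant $a_0>0$. Consider the law of $(y(j))_{j\ge1}$ on the separable Banach space of convergent sequences. By Lemma \ref{lem:shift}(a) with deterministic $h$, its support is invariant under adding any eventually constant sequence. Such sequences are dense, so the support is the whole space. Consequently both events
\[
V\cap\{-a_0/2<y(j)<0\text{ for all }j>k\},\qquad V\cap\{y(j)<-2\text{ for all }j>k\}
\]
have positive probability.

The controller receives the same information on these two events, so $u$ is one and the same function of time on both. The limit of $e^{-t}X^u(t)$ is at least $a_0/2$ on the first and at most $-1$ on the second. One of the sets $\{t:u_2(t)=0\}$ and $\{t:u_2(t)=1\}$ has infinite measure. Hence $\int_0^\infty g\,dt=\infty$ on one of the two events, and $u\notin\mathcal A$.

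It follows that $\hat u=(0,\hat u_2)$ is optimal, where $\hat u_2(t)$ minimizes $E[g(y(t),\cdot)|\Ec_t]$, with ties resolved as $0$. Write $\hat g(t)=g(y(t),\hat u_2(t))$. Comparison with the guess $\mathbf 1_{\{y(\lfloor t\rfloor)>0\}}$ gives
\[
E\hat g(t)\le E|y(t)-y(\lfloor t\rfloor)|^2\le Ce^{-2t}.
\]
Since $\hat g\le y^2$, we get $E\hat g^2\le(E\hat g)^{1/2}(E\hat g^3)^{1/2}\le Ce^{-t}$. So (I$_2$) holds. Also $e^tE|\hat f_x(t)|=2E[\hat g(t)^{1/2}]\le Ce^{-t}$, so $\psi$ is bounded. But \eqref{eq:max} with $v=(1,\hat u_2)$ requires $e^{t/2}+\psi(t)\le0$ for a.e.\ $t$, which is impossible. Some restriction on the information, such as \eqref{eq:info}, is therefore needed.
\end{example}

\end{document}
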